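# When Nonresponse Hides the Predictors: A Threshold for Tree and Forest Imputation under Monotone Models with Independent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Means imputed by CART trees or random forests are known to be consistent under additive imputation models. We ask how far this extends to bounded monotone regression functions of a fixed number $s$ of predictors, among many independent ones, under sampling designs that do not depend on the population values. Trees of suitable depth learn every such function from complete data. When data are missing at random, the answer depends on the ratio $\Gamma$ of the largest to the smallest response probability. For $s\le2$, imputation is consistent for every finite $\Gamma$. For $s\ge3$, the critical ratio is $1+\Theta(\log s/\sqrt s)$. Below it, imputation is consistent for every such model and response mechanism. Above it, there are examples in which the forest has the same biased limit as the respondent mean, provided that the number of predictors grows faster than the depth. For a variable in $[0,1]$, the worst-case asymptotic bias is within $O(\log s/\sqrt s)$ of that incurred by ignoring the predictors. In particular, in high dimensions, a predictor that is consistent on complete data need not give a consistent imputed estimator.

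**Key words:** Imputation; Item nonresponse; Regression trees; Random forest; Monotone regression; Influence inequalities.

## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) are attractive tools for treating item nonresponse because they select their own predictors. This selection is made on the respondents. When data are missing at random, respondents and nonrespondents share a regression function, but their predictors have different distributions. A greedy algorithm examines one predictor at a time, so what it finds depends on that distribution.

Dagdoug, Goga and Haziza (2025), hereafter DGH, establish the mean square consistency of CART and forest imputed estimators for additive regression functions, with a diverging number of predictors. They use a general principle, Result A.1 in the manuscript version whose numbering we follow. It states that a bounded predictor that is consistent when fitted on the whole population gives a consistent imputed estimator. This would extend their theory to every model that trees can learn from complete data.

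We show that the principle fails, and we determine how much selection it tolerates for monotone functions of $s$ independent predictors. The largest tolerable ratio of response probabilities is infinite for $s\le2$ and is $1+\Theta(\log s/\sqrt s)$ for $s\ge3$. With enough relevant predictors, a mechanism arbitrarily close to uniform response can prevent a forest from removing any of the nonresponse bias. With three relevant predictors and stronger selection, this can happen for a polynomial arbitrarily close to a linear function. Our examples are not additive and do not contradict the results of DGH for additive models.

Consistency of CART for additive models is due to Scornet et al. (2015) and, for arbitrary predictor distributions in high dimensions, to Klusowski and Tian (2024). Chi et al. (2022) and Mazumder and Wang (2023) assume a sufficient decrease of impurity in every cell. For imputation, that condition would have to be checked on the respondents. Dagdoug and Haziza (2026) note that universal consistency does transfer to imputation under positivity. Tan et al. (2024) prove that greedy trees fail for functions without a staircase structure on uniform binary predictors. Those failures already occur with complete data.

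The closest work comes from learning theory. Blanc et al. (2020) analyze greedy trees for monotone Boolean functions under product distributions. Blanc et al. (2022) allow an adversary to corrupt a fraction of the data, and prove nearly matching bounds on the tolerable fraction. We borrow from this line of work the use of influence inequalities, and the idea of cancelling the small correlations of a monotone function by perturbing its inputs. Nonresponse is a different perturbation, since it changes every probability by a bounded factor and leaves the regression function intact. Applying the inequality of Kahn, Kalai and Linial (1988) to one predictor at a time suggests a tolerance of order $\log s/s$. We show that the correct order is $\sqrt s$ times larger, for real-valued functions and arbitrary marginal distributions. To our knowledge, this threshold is new.

Section 2 introduces the framework. Section 3 establishes consistency under weak selection. Section 4 gives the lower bounds and the threshold. Section 5 examines the hyper-parameters, and Section 6 concludes. Proofs are in the Appendix.

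## 2 The setup

A population $U$ of size $N$ carries i.i.d. vectors $(\mathbf x_k,y_k,r_k)$ with law $P$. Here $\mathbf x_k\in[0,1]^p$ is a vector of predictors, $y_k\in[0,1]$ is the survey variable and $r_k$ is the response indicator. Any bounded survey variable can be rescaled to this range. We assume that $y$ and $r$ are independent given $\mathbf x$, and write
$$m(\mathbf x):=\mathbb E[y\mid\mathbf x],\qquad \rho(\mathbf x):=\mathbb P(r=1\mid\mathbf x).$$
The law of $(\mathbf x,y)$ given $r=1$ is denoted by $Q$.

The target is $\mu:=N^{-1}\sum_{k\in U}y_k$. A sample $S$ of size $n$, with inclusion probabilities $\pi_k$, consists of respondents $S_r$ and nonrespondents $S_m$. With $d_k:=(N\pi_k)^{-1}$, the imputed estimator is
$$\widehat\mu_{rf}:=\sum_{k\in S_r}d_ky_k+\sum_{k\in S_m}d_k\,\widehat m_{rf}(\mathbf x_k),$$
and $\mathrm{MSE}(\widehat\mu_{rf}):=\mathbb E(\widehat\mu_{rf}-\mu)^2$. The predictor $\widehat m_{rf}$ averages $B\ge1$ identically distributed trees of maximal depth $K\ge1$, each built as follows.

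*Step 1.* Draw training weights $W_k\ge0$, $k\in S_r$, with sum one. Given $S$ and $S_r$, they are independent of the values $(\mathbf x_k,y_k)$. This covers subsampling and the bootstrap.

*Step 2.* At each node of depth less than $K$, draw $p_0$ candidate predictors uniformly without replacement. Among their splits that give positive weight to both children, choose the one that most reduces the weighted residual sum of squares. Cut midway between consecutive training values. Break ties between predictors by an independent uniform ordering, and ties within a predictor by taking the smallest cut. If no such split exists, pass the node unchanged to the next level.

*Step 3.* In each terminal node $A$, predict the weighted mean $\bar y_A$.

The ordinary CART tree is the case $B=1$, $p_0=p$, $W_k=1/|S_r|$. If $S_r$ is empty, we predict zero and interpret $\sum W_k^2$ as one. The effective training size $a$ is defined by $1/a:=\mathbb E\sum_kW_k^2$.

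We consider sequences indexed by $v\to\infty$, with $n\to\infty$. All quantities may depend on $v$, except the constants $C_0$, $s$, $\rho_0$ and $\Gamma$ below.

**(H1)** The sample is independent of the population vectors, $\max_kd_k\le C_0/n$, and $\sum_{k\in S}d_k\to1$ in mean square.

**(H2)** The predictors are independent under $P$. The function $m$ depends only on $x_1,\dots,x_s$ and is nondecreasing in each of them.

**(H3)** We have $\inf\rho\ge\rho_0>0$ and $\sup\rho\le\Gamma\inf\rho$.

**(H4)** We have $\delta_v^2:=2^K\log(2np)/a\to0$.

Assumption (H1) covers simple random sampling with any sampling fraction. In (H2), the predictors may be discrete or continuous, and the algorithm is not told which ones are relevant. In (H3), $\rho$ may depend on all $p$ predictors. Assumption (H4) is a depth restriction of the kind used by DGH. Under (H3), $a$ is of order $n$ for the ordinary tree and for the bootstrap.

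Throughout, we write
$$\tau_s:=\frac{\log s}{\sqrt s},\qquad \beta(\Gamma):=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.$$
The number $\beta(\Gamma)$ is the largest asymptotic bias of the respondent mean that (H3) permits. See Aronow and Lee (2013) for bounds of this type.

## 3 Consistency under weak selection

A tree makes progress when variation of $m$ within a node is visible through a single split. The following proposition gives conditions under which this remains true after selection.

**Proposition 3.1.** *There are universal constants $c_1,C_1>0$ with the following property. Let $m:[0,1]^s\to[0,1]$ be measurable and nondecreasing. Let $Q$ have density proportional to $w$ with respect to a product law, where $1\le w\le\Gamma$. Define*
$$D:=\mathbb E_Q|m-\mathbb E_Qm|,\qquad M:=\sup_{j\le s,\ t}\big|\mathrm{Cov}_Q(m,\mathbb 1_{x_j>t})\big|.$$

*(a) If $s\le2$, then $D\le4\sqrt{\Gamma M}$.*

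*(b) If $s\ge3$ and $\Gamma\le1+c_1\tau_s$, then $D\le C_1(s/\log s)\sqrt M$.*

To prove (b), we combine all the predictors into one additive score of fixed variance. Its covariance with $m$ under the product law is at least of order $\tau_sD$. Monotonicity then shows that selection can reduce this covariance by at most a multiple of $(\Gamma-1)D$.

**Result 3.1.** *Assume (H1)–(H4) and $Kp_0/p\to\infty$. If $s\le2$, or if $\Gamma\le1+c_1\tau_s$, then for any numbers of trees $B_v\ge1$,*
$$\mathbb E\int(\widehat m_{rf}-m)^2\,dP\to0\qquad\text{and}\qquad\mathrm{MSE}(\widehat\mu_{rf})\to0.$$

Neither additivity nor continuity of $m$ is required. Taking $\rho\equiv1$ shows that every model satisfying (H2) is learned from complete data.

**Remark 3.1.** The proof uses only that $\rho\ge\rho_0$ and that the respondents' predictor law is within a ratio $\Gamma$ of some product law. Result 3.1 therefore also holds when $\rho(\mathbf x)=w(\mathbf x)\prod_j\rho_j(x_j)\ge\rho_0$ with $1\le w\le\Gamma$. Multiplicative main effects on response need not be weak.

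## 4 From complete data to respondents

### 4.1 Masked predictors

Call a model *masked* if the following conditions hold.

1. The law of $(x_1,\dots,x_s,y,r)$ does not depend on $v$.
2. The other predictors are i.i.d. uniform on $[0,1]$ and independent of this vector.
3. Under $Q$, the variable $y$ is independent of $x_j$ for each $j\le s$ separately.

**Proposition 4.1.** *Consider a masked model. Assume (H1), (H3), (H4) and $K/p\to0$. Then, for any choices of $B$ and $p_0$,*
$$\widehat\mu_{rf}\to\mathbb E_Qy\quad\text{in mean square.}$$

The limit is that of the respondent mean, so the asymptotic bias is $\mathbb E_Qy-\mathbb E_Py$. The proof is a symmetry argument along the path of a query point, in the spirit of Tan et al. (2024). It remains to show that nonresponse can mask a monotone model.

### 4.2 Many relevant predictors

**Example 4.1.** Take $Jq\le s$ independent Bernoulli$(1/2)$ predictors, divided into blocks $G_1,\dots,G_J$ of size $q$. Let the other predictors be independent and uniform. Set
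$$y=m(\mathbf x)=1-\prod_{i=1}^J\Big(1-\prod_{j\in G_i}x_j\Big),\qquad Z:=\sum_{j\le Jq}(2x_j-1).$$
Thus $y=1$ when some block consists entirely of ones. This is the tribes function of Ben-Or and Linial (1985). For $0<\gamma\le\Gamma-1$, let $\rho$ be a fixed multiple of
$$w(\mathbf x):=\begin{cases}\Gamma&\text{if }m(\mathbf x)=1,\\ 1+\gamma&\text{if }m(\mathbf x)=0\text{ and }Z>0,\\ 1&\text{otherwise.}\end{cases}$$
Both $m$ and $\rho$ are nondecreasing on the support of the predictors, and (H2) and (H3) hold.

**Result 4.1.** *There is a universal constant $C_2$ such that, whenever $s\ge2$ and $\beta(\Gamma)>C_2\tau_s$, one can choose $J$, $q$ and $\gamma$ so that Example 4.1 is masked and*
$$\mathbb E_Qy-\mathbb E_Py\ \ge\ \beta(\Gamma)-C_2\tau_s.$$

The example remains masked if an independent, bounded, centered error is added to $y$. It then meets all the model assumptions of DGH, including continuity of $m$ and constant error variance. Take simple random sampling with $n=N/2$, and an ordinary tree with $p=n$ and $K=\lfloor\frac12\log_2n\rfloor$. By Result 3.1, the tree fitted on the whole population is mean square consistent. By Proposition 4.1, the imputed estimator is not.

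**Corollary 4.1.** *For every $\Gamma>1$, Result A.1 of DGH fails for some model with a diverging number of predictors and a response mechanism satisfying (H3).*

The difficulty lies in their Lemma 2, which passes from the population to the respondents using the equality of the conditional laws of $y$. That step does not account for the change in the law of $\mathbf x$.

### 4.3 Three relevant predictors

**Result 4.2.** *Let the predictors be independent and uniform on $[0,1]$, and let $y$ be binary with*
$$m(\mathbf x)=\tfrac13\big\{x_1+x_2+x_3+\epsilon\,(x_1-x_2)(x_2-x_3)(x_3-x_1)\big\},\qquad0<\epsilon<1.$$
*Then $m$ is strictly increasing in $x_1,x_2,x_3$, and $\mathbb E_Py=1/2$. For every $c\in(1/3,2/3)$, there is a response probability $\rho(x_1,x_2,x_3)$, bounded away from zero, for which the model is masked and $\mathbb E_Qy=c$.*

The asymptotic bias can therefore be close to $1/6$, however small the interaction is. The required ratio $\Gamma$ depends on $\epsilon$ and $c$.

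### 4.4 The threshold

Let $\mathcal E(s,\Gamma)$ be the supremum of $\limsup_v\mathrm{MSE}(\widehat\mu_{rf})^{1/2}$ over all sequences of models, designs and forests that satisfy (H1)–(H4), for some $C_0$ and $\rho_0$, together with $Kp_0/p\to\infty$. Define the critical ratio
$$\Gamma^*(s):=\sup\{\Gamma\ge1:\mathcal E(s,\Gamma)=0\}.$$

**Result 4.3.** *We have $\Gamma^*(1)=\Gamma^*(2)=\infty$. There is a universal constant $C_3$ such that, for every $s\ge3$,*
$$1+c_1\frac{\log s}{\sqrt s}\ \le\ \Gamma^*(s)\ \le\ 1+C_3\frac{\log s}{\sqrt s}.$$
*Moreover, for every $s\ge3$ and $\Gamma\ge1$,*
$$\beta(\Gamma)-C_2\tau_s\ \le\ \mathcal E(s,\Gamma)\ \le\ \beta(\Gamma).$$
*The same statements hold if the supremum is restricted to ordinary trees under simple random sampling.*

When $\Gamma-1$ is a small multiple of $\tau_s$, imputation removes all of the asymptotic bias. When $s$ is large and $\Gamma-1$ is much larger than $\tau_s$, the worst case is essentially that of using no predictors.

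## 5 Choice of hyper-parameters

### 5.1 Choice of $B$ and $p_0$

Proposition 4.1 holds for every $B$ and $p_0$. DGH recommend offering the predictors related to response at every split, together with about $\sqrt p$ others. We consider the version of this rule that adds a fixed set $F\subseteq\{1,\dots,s\}$ to the candidates drawn in Step 2.

**Proposition 5.1.** *Under this rule, Proposition 4.1 holds with $K/p_0\to0$ in place of $K/p\to0$.*

For $p_0=\lfloor\sqrt p\rfloor$, it suffices that $p/K^2\to\infty$. In our examples, the bias then persists even if every predictor of $y$ and of $r$ is offered at every node.

### 5.2 Choice of the depth

Dropping (H4) does not restore a general guarantee. Associate with a masked model its *null model*, in which $\mathbf x$, $y$ and $r$ are independent. In the null model, $\mathbf x$ and $r$ keep their marginal laws, while $y$ has its marginal law under $Q$. The regression function is constant and response is uniform.

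**Proposition 5.2.** *Consider a masked model satisfying (H3). Assume (H1) and $K/p\to0$, with no other restriction on $K$, $B$, $p_0$ or the training weights. For at least one of the masked model and its null model,*
$$\limsup_v\mathrm{MSE}(\widehat\mu_{rf})^{1/2}\ge\tfrac12\,|\mathbb E_Qy-\mathbb E_Py|,$$
*where the right side is computed in the masked model.*

This allows $K=n$ when $p/n\to\infty$.

## 6 Final remarks

For monotone models with independent predictors, we have determined up to constants how much selection tree imputation can always correct. The lower bounds are worst-case statements. They use exact cancellation among respondents and more predictors than levels in a tree, and they do not show that such cancellation is common in surveys. They do show that a guarantee for imputation must be established under the respondent distribution.

We have not optimized the constants, and we do not know whether $\{\Gamma^*(s)-1\}/\tau_s$ converges. Designs whose inclusion probabilities depend on the predictors introduce a second source of selection and are not covered here.

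## References

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100:235–240.

Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of FOCS*.

Blanc, G., Lange, J., Malik, A., and Tan, L.-Y. (2022). Popular decision tree algorithms are provably noise tolerant. In *Proceedings of ICML*.

Blanc, G., Lange, J., and Tan, L.-Y. (2020). Provable guarantees for decision tree induction: the agnostic setting. In *Proceedings of ICML*.

Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., and Linial, N. (1992). The influence of variables in product spaces. *Israel Journal of Mathematics*, 77:55–64.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

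Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *The Annals of Statistics*, 50:3415–3438.

Dagdoug, M., Goga, C., and Haziza, D. (2025). Statistical inference in the presence of imputed survey data through regression trees and random forests. *Scandinavian Journal of Statistics*. Statements are cited from the manuscript version.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. In *Proceedings of FOCS*.

Keller, N. (2011). On the influences of variables on Boolean functions in product spaces. *Combinatorics, Probability and Computing*, 20:83–102.

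Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119:525–537.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *The Annals of Statistics*, 43:1716–1741.

Talagrand, M. (1994). On Russo's approximate zero-one law. *The Annals of Probability*, 22:1576–1587.

Tan, Y. S., Klusowski, J. M., and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

## A Appendix

The letter $C$ denotes a universal constant that may change between occurrences. We use two published inequalities.

**Harris (1960).** Under a product law, two square-integrable nondecreasing functions have nonnegative covariance.

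**Talagrand (1994).** Let $h$ be a real function on $\{-1,1\}^d$ with the uniform law, and let $\Delta_ih$ be half the difference of $h$ along coordinate $i$. Omitting terms with $\Delta_ih\equiv0$,
$$\mathbb V(h)\le C\sum_{i=1}^d\frac{\|\Delta_ih\|_2^2}{1+\log(\|\Delta_ih\|_2/\|\Delta_ih\|_1)}.\tag{1}$$

A forest estimator is an average of identically distributed tree estimators. By convexity, it suffices to prove mean square upper bounds and limits for one randomized tree $\widehat m$, with imputed estimator $\widehat\mu$. We ignore the event $S_r=\emptyset$, since its probability is at most $(1-\rho_0)^n$ and the estimators are bounded.

### A.1 Preliminary lemmas

Let $\mathcal H$ be the class of functions with values in $[-1,1]$ that are constant on the cells of some tree of depth at most $K+1$.

**Lemma 1.** *For at most $n$ i.i.d. pairs $(\mathbf x_k,z_k)$ with $z_k\in[0,1]$, and constants $\omega_k$,*
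$$\mathbb E\sup_{h\in\mathcal H}\Big(\sum_k\omega_k\{z_kh(\mathbf x_k)-\mathbb E[zh(\mathbf x)]\}\Big)^2\le C\,2^K\log(2np)\sum_k\omega_k^2.$$

*Proof.* By convexity in the leaf values, we may restrict them to $\pm1$. Symmetrize and condition on the data. There are at most $\{2p(n+1)\}^{2^{K+1}}$ distinct vectors $(h(\mathbf x_k))_k$. Each symmetrized sum is sub-Gaussian with variance parameter $\sum\omega_k^2$. The maximal inequality for finitely many sub-Gaussian variables gives the bound. ∎

Let $\widehat Q:=\sum_{k\in S_r}W_k\delta_{(\mathbf x_k,y_k)}$, and define
$$\zeta:=\sup_{h\in\mathcal H}|(\widehat Q-Q)[yh]|+\sup_{h\in\mathcal H}|(\widehat Q-Q)[h]|.$$
Given $S$, $S_r$ and the weights, the respondent vectors are i.i.d. with law $Q$. Lemma 1 therefore gives $\mathbb E\zeta^2\le C\delta_v^2$.

Write $m_A:=\mathbb E_Q[y\mid\mathbf x\in A]=\mathbb E_Q[m\mid\mathbf x\in A]$. Consider any tree partition of depth at most $K$ whose cells have positive training weight. Since $\widehat Q[(y-\bar y_A)\mathbb 1_A]=0$,
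$$\sum_AQ(A)|\bar y_A-m_A|=\sum_A\big|(Q-\widehat Q)[(y-\bar y_A)\mathbb 1_A]\big|\le\zeta.\tag{2}$$

**Lemma 2.** *Under (H1), (H3) and (H4), $\mu-\mathbb E_Py\to0$ in mean square, and*
$$\widehat\mu=\int\{\rho m+(1-\rho)\widehat m\}\,dP+R,\qquad\mathbb ER^2\to0.$$

*Proof.* The first claim follows from $\mathbb V(\mu)\le1/N$. For the second, condition on $S$ and apply Lemma 1 with $\omega_k=d_k$. Use it once with $z=ry$ and $h=1$, and once with $z=1-r$ and $h=\widehat m$. Since $\sum d_k^2\le C_0^2/n$ and $a\le n$, the estimator differs from $\sum_Sd_k$ times the integral by $O(\delta_v)$ in $L^2$. The integral lies in $[0,1]$, and $\sum_Sd_k\to1$ in $L^2$. ∎

### A.2 An influence inequality for real-valued functions

In this subsection, $\mathbf u$ is uniform on $[0,1]^s$ and $s\ge2$. Put
$$\varphi(t):=\log\frac t{1-t},\qquad I_j(h):=\mathbb E[h(\mathbf u)\varphi(u_j)],\qquad I(h):=(I_1(h),\dots,I_s(h)).$$

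**Lemma 3.** *There is a universal constant $C_4\ge1$ such that every measurable nondecreasing $m:[0,1]^s\to[0,1]$, with median $\theta$, satisfies*
$$\tau_s\,\mathbb E|m-\theta|\le C_4\|I(m)\|_2.$$

*Proof.* **Step 1.** Let $h:[0,1]^s\to[0,1]$ be nondecreasing. We show that $I_j(h)\ge0$ and that
$$\|I(h)\|_\infty\le s^{-1/4}\quad\Longrightarrow\quad\mathbb V(h)\le C\|I(h)\|_1/\log s.\tag{3}$$
This step follows the binary expansion method of Bourgain et al. (1992) and Keller (2011).

Let $\chi_i(t)$ be $1$ or $-1$ according as the $i$th binary digit of $t$ is one or zero. Set $e_{ji}:=\mathbb E[h\chi_i(u_j)]$. With $H(t):=-t\log t-(1-t)\log(1-t)$, we have
$$\int_t^1\varphi=H(t),\qquad0\le\int_t^1\chi_i\le\min(t,1-t,2^{-i})\le H(t).$$
For $t\le1/2$,
$$\sum_{i\ge1}\min(t,2^{-i})\le t\log_2(1/t)+2t\le5H(t),$$
and the case $t>1/2$ is symmetric. The function $\mathbb E[h\mid u_j]$ is nondecreasing. Almost everywhere, it is thus a constant plus a nonnegative mixture of the indicators $\mathbb 1_{u_j>t}$. Since $\varphi$ and $\chi_i$ have mean zero, it follows that
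$$0\le e_{ji}\le I_j(h),\qquad\sum_ie_{ji}\le5I_j(h).\tag{4}$$

Let $h_d$ be the conditional expectation of $h$ given the first $d$ digits of every coordinate. It is nondecreasing in each digit and takes values in $[0,1]$. Hence
$$\|\Delta_{ji}h_d\|_1=e_{ji},\qquad\|\Delta_{ji}h_d\|_2^2\le e_{ji}.$$
For $b>0$, the function $z\mapsto z^2/\{1+\log(z/b)\}$ increases on $[b,\infty)$. By (1) and (4), under the hypothesis in (3),
$$\mathbb V(h_d)\le C\sum_{j,i}\frac{e_{ji}}{1+\frac12\log(1/e_{ji})}\le\frac{5C\|I(h)\|_1}{1+\frac18\log s}.$$
Letting $d\to\infty$ proves (3), by martingale convergence.

**Step 2.** Let $\alpha(t):=\mathbb P(m>t)$, so that $\alpha(t)\le1/2$ for $t\ge\theta$. For $i\ge1$, define the interval
$$T_i:=\{t\in[\theta,1]:2^{-i-1}<\alpha(t)\le2^{-i}\}.$$
When its length $|T_i|$ is positive, put $g_i:=|T_i|^{-1}\int_{T_i}\mathbb 1_{m>t}\,dt$. This function is nondecreasing, with values in $[0,1]$. For $t\le t'$ in $T_i$, the covariance of $\mathbb 1_{m>t}$ and $\mathbb 1_{m>t'}$ is $\alpha(t')\{1-\alpha(t)\}$. Therefore $\mathbb V(g_i)\ge2^{-i-2}$.

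Since $m=\int_0^1\mathbb 1_{m>t}\,dt$ and $I_j(\mathbb 1_{m>t})\ge0$, we have
$$\sum_i|T_i|\,I_j(g_i)\le I_j(m),\qquad\mathbb E(m-\theta)_+\le\sum_i2^{-i}|T_i|.$$
If $\|I(g_i)\|_\infty\le s^{-1/4}$, then (3) gives $2^{-i}\le C\|I(g_i)\|_1/\log s$. Otherwise, the first inequality above gives $|T_i|\le s^{1/4}\|I(m)\|_\infty$. Summing over the two kinds of indices,
$$\mathbb E(m-\theta)_+\le\frac{C\|I(m)\|_1}{\log s}+s^{1/4}\|I(m)\|_\infty\le\frac{C+2}{\tau_s}\|I(m)\|_2.$$
Here we used $\log s\le2s^{1/4}$. Finally, the function $1-m(\mathbf 1-\mathbf u)$ is nondecreasing and has the same vector $I$. Applying the bound to it controls $\mathbb E(\theta-m)_+$. ∎

### A.3 Proof of Proposition 3.1

We first reduce to the uniform product law. Write $x_j=F_j^{-1}(u_j)$, where $F_j$ is the $j$th marginal distribution function of the product law. This preserves monotonicity, the bounds on $w$ and the value of $D$. The continuous function $t\mapsto\mathrm{Cov}_Q(m,\mathbb 1_{u_j>t})$ is bounded by $M$ in absolute value on the closure of the range of $F_j$. It is affine on each remaining interval, where $m$ and $w$ do not depend on $u_j$. Thus $M$ does not increase.

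Unmarked expectations now refer to the uniform law. Put $c:=\mathbb E_Qm$, and note that the density of $Q$ is at most $\Gamma$.

**(a)** By adding an independent coordinate if necessary, take $s=2$. Let
$$\psi(u_1):=\inf\{u_2:m(u_1,u_2)>c\},\qquad\inf\emptyset:=1,$$
and put $\ell:=u_2-\psi(u_1)$. Then $(m-c)\ell=|m-c||\ell|$. Each of $u_2$ and $\psi(u_1)$ is a monotone function of one coordinate with values in $[0,1]$, so $\mathrm{Cov}_Q(m,\ell)\le2M$. Also $Q(|\ell|<\eta)\le2\Gamma\eta$. Hence
$$2M\ge\mathbb E_Q|m-c||\ell|\ge\eta(D-2\Gamma\eta).$$
Taking $\eta=D/(4\Gamma)$ gives (a).

**(b)** Set $c_1:=1/(6C_4)$, so that $\Gamma\le2$. Let $D_0:=\mathbb E|m-c|$. Since $|c-\theta|\le2\mathbb E|m-\theta|$, Lemma 3 yields
$$D\le2D_0,\qquad\|I(m)\|_2\ge\frac{\tau_sD_0}{3C_4}=2c_1\tau_sD_0.$$
We may assume that $D_0>0$. Define
$$\ell:=\sum_j\frac{I_j(m)}{\|I(m)\|_2}\,\varphi(u_j).$$
This score is nondecreasing, with mean zero and variance $\pi^2/3$. In particular, $\mathbb E\ell_+=\mathbb E\ell_-\le1$. Moreover, $\mathbb E[(m-c)\ell]=\|I(m)\|_2$.

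The positive parts of $m-c$ and $\ell$ are nondecreasing, and their negative parts are nonincreasing. Harris's inequality gives
$$\mathbb E\{(m-c)\ell\}_-=\mathbb E[(m-c)_+\ell_-]+\mathbb E[(m-c)_-\ell_+]\le D_0.$$
Because $0\le w-1\le c_1\tau_s$, we conclude that
$$\mathbb E[w(m-c)\ell]\ge\|I(m)\|_2-c_1\tau_sD_0\ge c_1\tau_sD_0.\tag{5}$$

We next bound the left side from above. As $0\le m\le1$,
$$|\mathrm{Cov}_Q(m,\mathbb 1_{u_j>t})|\le\min\{M,\Gamma^2t(1-t)\}\le2\sqrt{Mt(1-t)}.$$
Integrating against $\varphi'(t)=1/\{t(1-t)\}$ gives $|\mathrm{Cov}_Q(m,\varphi(u_j))|\le2\pi\sqrt M$. The coefficients of $\ell$ sum to at most $\sqrt s$, so
$$\mathbb E[w(m-c)\ell]=\mathbb E[w]\,\mathrm{Cov}_Q(m,\ell)\le4\pi\sqrt{sM}.$$
Together with (5), this proves (b) with $C_1=8\pi/c_1$. ∎

### A.4 Proof of Result 3.1

Given a box $A$ of positive probability, the predictors remain independent under $P$. The law of $(x_1,\dots,x_s)$ under $Q(\cdot\mid A)$ has density proportional to $\mathbb E_P[\rho\mid x_1,\dots,x_s,A]$ with respect to this product law. That density varies by a factor of at most $\Gamma$. Proposition 3.1 therefore gives
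$$D_A\le L\sqrt{M_A},$$
where $D_A$ and $M_A$ are computed under $Q(\cdot\mid A)$, and $L$ depends only on $s$ and $\Gamma$.

Let $\mathcal P_i$ be the partition at depth $i$. For a node $A$, let $G(A)$ be the realized decrease in the weighted residual sum of squares. Let $G^*(A)$ be the best decrease over all $p$ predictors. The realized decreases sum to at most $1/4$, and a best predictor is offered with probability at least $p_0/p$. Hence, for some deterministic $i<K$,
$$\mathbb E\sum_{A\in\mathcal P_i}G^*(A)\le\frac p{4p_0K}.\tag{6}$$

Split $A$ into any two children $A'$ and $A''$. If both have positive training weight, put $\kappa:=\widehat Q(A')\widehat Q(A'')/\widehat Q(A)\le\widehat Q(A)/4$. The decrease is $\kappa(\bar y_{A'}-\bar y_{A''})^2$, and $\widehat Q[(y-\bar y_A)\mathbb 1_{A'}]=\kappa(\bar y_{A'}-\bar y_{A''})$. Thus
$$\big|\widehat Q[(y-\bar y_A)\mathbb 1_{A'}]\big|\le\tfrac12\{\widehat Q(A)G^*(A)\}^{1/2}.$$
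If one child has zero weight, the left side vanishes.

For any choice of one split in each cell, the definition of $\zeta$ and (2) give
$$\sum_{A\in\mathcal P_i}\big|Q[(y-m_A)\mathbb 1_{A'}]-\widehat Q[(y-\bar y_A)\mathbb 1_{A'}]\big|\le2\zeta.$$
Take the supremum over these choices and apply the Cauchy–Schwarz inequality. This yields
$$\sum_{A\in\mathcal P_i}Q(A)M_A\le\tfrac12\Big\{\sum_{A\in\mathcal P_i}G^*(A)\Big\}^{1/2}+2\zeta.\tag{7}$$

Put $\bar D_i:=\sum_{A\in\mathcal P_i}Q(A)D_A$. The mean absolute deviation about the mean is at most twice that about any constant. Since $\mathcal P_K$ refines $\mathcal P_i$, it follows that $\bar D_K\le2\bar D_i$. By Jensen's inequality, (6) and (7),
$$\mathbb E\bar D_K^2\le4L^2\,\mathbb E\sum_{A\in\mathcal P_i}Q(A)M_A\le L^2\Big\{\sqrt{\frac p{p_0K}}+8\,\mathbb E\zeta\Big\}\to0.$$
The predictor laws satisfy $dP/dQ\le1/\rho_0$. By (2),
$$\int|\widehat m-m|\,dP\le(\bar D_K+\zeta)/\rho_0\to0\quad\text{in }L^2.$$
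The first claim follows because $|\widehat m-m|\le1$. The second follows from Lemma 2. ∎

### A.5 Proofs of Propositions 4.1, 5.1 and 5.2

Attach the random candidate sets and tie-breaking orders to the positions of a complete binary tree. An unsplit node moves to its left position. Let $\widehat m^0$ be the tree grown with the same weights and random draws as $\widehat m$, but with predictors $1,\dots,s$ deleted from every candidate set.

**Lemma 4.** *Consider a masked model. Let $\mathbf x$ be a query point, independent of the training data and the random draws, whose last $p-s$ coordinates are i.i.d. uniform. Then*
$$\mathbb P\{\widehat m(\mathbf x)\ne\widehat m^0(\mathbf x)\}\le\frac{sK}{p-s+1}.$$
*Under the rule of Section 5.1, with $p_0\ge s$, the bound holds with $p_0$ in place of $p$.*

*Proof.* Condition on $S$, $S_r$ and the weights, and fix $j\le s$. Replace each respondent's value $x_{kj}$ by its randomized probability integral transform $u_{kj}$ under $Q$. Then $u_{kj}$ is uniform and independent of $y_k$, and $x_{kj}$ is almost surely a nondecreasing function of $u_{kj}$. Give the query an independent uniform $j$th coordinate.

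Let $\mathcal T^j$ be the tree grown with this new column and with the other relevant predictors deleted. It uses the same random draws and no forced candidates. Its $p':=p-s+1$ columns are exchangeable given the responses. At most $K$ columns are used on the query's path. The probability that this path uses column $j$ is therefore at most $K/p'$.

If the query's path in $\widehat m$ uses no relevant predictor, it coincides with its path in $\widehat m^0$, and the predictions agree. Otherwise, let $j$ be the first relevant predictor used, at a node $A$. The path in $\mathcal T^j$ either uses column $j$ earlier or reaches the same node $A$. Every split of the training units by $x_j$ is also a split by $u_j$, so in the latter case column $j$ wins at $A$. A union bound over $j$ proves the first claim.

For the second claim, consider a node of $\mathcal T^j$ containing at least two training units. Rank all $p'$ columns by their best decrease, using the tie-breaking order. Call a column *dominant* if it ranks at least as high as the best random candidate. Given its size $d\ge p_0-s+1$, the candidate set is uniform and independent of this ranking. The expected number of dominant columns is thus $(p'+1)/(d+1)\le p'/d$.

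By exchangeability, column $j$ is dominant somewhere on the query's path with probability at most $K/(p_0-s+1)$. If $j$ is the first relevant predictor used by the actual path, the preceding comparison shows that it is dominant in $\mathcal T^j$ at that node or earlier. A union bound completes the proof. ∎

*Proof of Propositions 4.1 and 5.1.* Let $c:=\mathbb E_Qy$. Every cell $A$ of $\widehat m^0$ involves only irrelevant predictors, so $m_A=c$ and $P(A)=Q(A)$. By (2), $\int|\widehat m^0-c|\,dP\le\zeta$. Lemma 4 then gives $\int|\widehat m-c|\,dP\to0$ in $L^1$, and hence in $L^2$ by boundedness. Since $\int\rho m\,dP=c\int\rho\,dP$, Lemma 2 shows that $\widehat\mu\to c$ in $L^2$. ∎

*Proof of Proposition 5.2.* The null model is also masked. Let $\widehat\mu^0_{rf}$ be the imputed estimator based on the trees $\widehat m^0$. Applying Lemma 4 to each tree and each nonrespondent gives, in both models,
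$$\mathbb E|\widehat\mu_{rf}-\widehat\mu^0_{rf}|\le\frac{C_0sK}{p-s+1}\to0.$$
The estimator $\widehat\mu^0_{rf}$ depends only on the sample, the response indicators, the observed responses, the irrelevant predictors and the random draws. It therefore has the same law in both models. The population means converge to $\mathbb E_Py$ and $\mathbb E_Qy$, respectively. By the triangle inequality, the two mean absolute errors sum to at least $|\mathbb E_Qy-\mathbb E_Py|-o(1)$. ∎

### A.6 Proof of Result 4.1

By enlarging $C_2$, we may assume that $s$ exceeds any fixed constant. Since $\beta(\Gamma)\le(\Gamma-1)/4$, we may also assume that $\Gamma\ge1+192\tau_s$. Finally, it suffices to treat $\Gamma\le s$. For larger $\Gamma$, use the parameters constructed for $\Gamma=s$. Increasing the weight on $\{y=1\}$ preserves masking and increases $\mathbb E_Qy$, while $\beta(\Gamma)-\beta(s)\le2/\sqrt s$.

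**Choice of the blocks.** Put $\alpha^*:=1/(1+\sqrt\Gamma)$, so that $1/(2\sqrt s)\le\alpha^*\le1/2$. Let $q$ be the largest integer with $\alpha^*q2^q\le s/2$. Then
$$q\le3\log s,\qquad\alpha^*q2^q>s/8.$$
Let $J$ be the largest integer for which
$$\alpha:=\mathbb E_Py=1-(1-2^{-q})^J\le\alpha^*.$$
Adding a block increases this probability by at most $2^{-q}$. With $\eta:=8q/s\le1/2$, we obtain
$$\alpha^*(1-\eta)\le\alpha\le J2^{-q}\le-\log(1-\alpha^*)\le2\alpha^*\le1.$$
It follows that $s/16\le Jq\le s$.

**Choice of $\gamma$.** Expectations in this paragraph are under $P$. Put $z_i:=\mathbb E[Z\mid y=i]$. For each $j\le Jq$,
$$\mathbb E[y(2x_j-1)]=2^{-q}(1-2^{-q})^{J-1}.$$
Thus $\mathbb E[yZ]$ is $q$ times the probability that exactly one block consists of ones. Hence $0<z_1\le q$. Since $\mathbb EZ=0$,
$$0<z_1-z_0=\frac{z_1}{1-\alpha}\le2q.$$

The law of the predictors given $y=0$ is obtained by redrawing every all-ones block, conditionally on its not being all ones. The expected number of such blocks is $J2^{-q}\le1$, and each changes $Z$ by at most $2q$. Therefore $\mathbb E[Z_+\mid y=0]\ge\mathbb EZ_+-2q$. From $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ and Hölder's inequality,
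$$\mathbb EZ_+=\tfrac12\mathbb E|Z|\ge\tfrac14\sqrt{Jq}\ge\sqrt s/16.$$
For large $s$, we conclude that
$$V:=\mathbb E[(Z-z_1)\mathbb 1_{Z>0}\mid y=0]\ge\sqrt s/16-3q\ge\sqrt s/32.$$
Set $\gamma:=(z_1-z_0)/V$. Then $0<\gamma\le64q/\sqrt s\le192\tau_s\le\Gamma-1$.

**Masking.** By this choice,
$$\mathbb E_P[w(Z-z_1)\mid y=0]=z_0-z_1+\gamma V=0.$$
The weight is constant on $\{y=1\}$. Hence $\mathbb E_Q[Z\mid y=0]=\mathbb E_Q[Z\mid y=1]=z_1$. Permutations of the blocks, and permutations within blocks, preserve $Q$ and act transitively on the $Jq$ binary predictors. Consequently,
$$Q(x_j=1\mid y=0)=Q(x_j=1\mid y=1)=\tfrac12\{1+z_1/(Jq)\},\qquad j\le Jq.$$
The remaining predictors are independent of $y$ under $Q$, so the model is masked.

**Bias.** With $c:=\mathbb E_Qy$,
$$\frac c{1-c}\ge\frac{\Gamma\alpha}{(1+\gamma)(1-\alpha)}\ge\sqrt\Gamma\,\frac{1-\eta}{(1+\gamma)(1+\eta)}.$$
The odds of $1-\alpha^*$ equal $\sqrt\Gamma$, and the logistic function is Lipschitz. Since $\gamma+\eta\le C\tau_s$, we get $c\ge1-\alpha^*-C\tau_s$. Therefore
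$$c-\alpha\ge1-2\alpha^*-C\tau_s=\beta(\Gamma)-C\tau_s.\qquad∎$$

### A.7 Proof of Result 4.2

The derivative of $(x_1-x_2)(x_2-x_3)(x_3-x_1)$ with respect to $x_1$ is $(x_2-x_1)^2-(x_3-x_1)^2\in[-1,1]$. By cyclic symmetry, $m$ is strictly increasing in each coordinate, from $m(\mathbf 0)=0$ to $m(\mathbf 1)=1$. The cubic changes sign under a transposition, so $\mathbb E_Py=1/2$.

Call the integral of a function on $[0,1]^3$ over two coordinates a *marginal*. We construct a bounded $w\ge1$ such that all three marginals of $(m-c)w$ vanish. With $\rho:=w/\sup w$, this gives $\mathbb E_Q[y\mid x_j]=c$ for each $j$. Since $y$ is binary, the model is then masked.

**Step 1.** For each $t\in[0,1]$, we have $0<3c-t<2$. We can therefore choose $t',t''\in[0,1]$ such that $t,t',t''$ are distinct and sum to $3c$. The function $m-c$ has one strict sign at the three cyclic permutations of $(t,t',t'')$, and the opposite sign at the other three.

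Choose relatively open intervals around $t,t',t''$ so small that $m-c$ keeps its sign, and stays away from zero, on each of the six resulting boxes. Add the indicators of these boxes, each with the sign of $m-c$. The sum has zero marginals, because each interval occurs in each position once with each sign.

By compactness, finitely many of the intervals around the points $t$, say $O_1,\dots,O_d$, cover $[0,1]$. Let $E$ be the union of the associated boxes, and let $\sigma_0$ be the sum of the associated signed indicators. Then $\sigma_0$ vanishes outside $E$ and has zero marginals. For some $\eta>0$,
$$|m-c|\ge\eta\quad\text{and}\quad\sigma_0/(m-c)\ge1\qquad\text{on }E.$$

**Step 2.** We construct a bounded $\sigma_1$, vanishing outside $E$, with the same marginals as $m-c$. Begin with a multiple of the indicator of one box, chosen to have the same total integral as $m-c$. The part $g_j$ of the $j$th marginal that remains to be matched is bounded and has integral zero.

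We can write $g_j=\sum_ig_{ji}$, where each $g_{ji}$ is bounded, vanishes outside $O_i$ and has integral zero. To do so, first divide $g_j$ among the intervals. Their overlap graph is connected, and each overlap has positive length. Along a spanning tree, transfer the integral of each piece to its parent, using a multiple of the indicator of their overlap. The piece at the root then also has integral zero.

For each pair $(j,i)$, take a box whose $j$th side is $O_i$. On this box, add $g_{ji}(x_j)$ divided by the product of the other two side lengths. This contributes $g_{ji}$ to the $j$th marginal and zero to the others. The resulting function is $\sigma_1$.

**Step 3.** Put $\Lambda:=\sup|\sigma_1|/\eta$. Define
$$w:=1+\frac{\Lambda\sigma_0-\sigma_1}{m-c}\ \text{ on }E,\qquad w:=1\ \text{ elsewhere}.$$
Then $w$ is bounded and at least one. The function $(m-c)w=(m-c)-\sigma_1+\Lambda\sigma_0$ has zero marginals. ∎

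### A.8 Proof of Result 4.3

Result 3.1 gives the statements for $s\le2$ and the lower bound on $\Gamma^*(s)$.

Take an ordinary tree under simple random sampling, with $p=n$ and $K=\lfloor\frac12\log_2n\rfloor$. It satisfies (H1), (H4), $Kp_0/p\to\infty$ and $K/p\to0$. Proposition 4.1 and Result 4.1 give the lower bound on $\mathcal E(s,\Gamma)$.

For $\Gamma\le2$, we have $\beta(\Gamma)\ge(\Gamma-1)/6$. Hence $\Gamma^*(s)\le1+7C_2\tau_s$ whenever $7C_2\tau_s\le1$. For the finitely many remaining $s\ge3$, Result 4.2 gives $\Gamma^*(s)\le\Gamma^*(3)<\infty$. A universal $C_3$ therefore exists.

It remains to prove that $\mathcal E(s,\Gamma)\le\beta(\Gamma)$. In Lemma 2, replace each $\bar y_A$ by $m_A$. By (2), this changes the integral by at most $\zeta/\rho_0$. Since $\int_A\rho\,(m_A-m)\,dP=0$,
$$\widehat\mu-\mu=\sum_AP(A)\{m_A-\mathbb E_P[m\mid A]\}+o_{L^2}(1).$$
If $\mathbb E_P[m\mid A]$ is zero or one, the corresponding term vanishes. Otherwise, the odds of $m_A$ equal $\int_A\rho m\,dP\big/\int_A\rho(1-m)\,dP$. By (H3), they are within a factor $\Gamma$ of the odds of $\mathbb E_P[m\mid A]$. Two probabilities whose log-odds differ by at most $\log\Gamma$ differ by at most
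$$\tanh\big(\tfrac14\log\Gamma\big)=\beta(\Gamma).\qquad∎$$
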